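# A lower bound for estimating the exponent of EPMC in ridge type linear discriminant analysis with fewer observations than variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyodo (2009) gave an approximation and an estimator of the expected probability of misclassification (EPMC) of ridge type linear discriminant analysis for two $p$-variate normal populations. We ask how far these can be improved on the logarithmic scale. We assume that both sample sizes diverge and are $O(p^\delta)$ for some $\delta<1$, that the eigenvalues of the covariance matrix $\Sigma$ are bounded away from $0$ and $\infty$, and that the mean difference $d$ has squared length of order $p$. The EPMC is then exponentially small. We prove that wherever Hyodo's approximation has the wrong exponent, no estimator of the exponent is uniformly consistent over arbitrarily small perturbations of $\Sigma$ and their rotations about $d$, even if the means are known. Near $\Sigma=I$, the exponent is estimable if $d'd/p$ is a constant below $4$, and not if it is a constant above $4$. The method extends to every rule invariant under rigid motions: if the exponent of its average EPMC is uniformly estimable, then for given $\Sigma$ it depends on $d$, asymptotically, only through $d'd$ and $d'\Sigma d$.

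## §1. Introduction

An observation $x$ is to be assigned to $\Pi_1:N_p(\mu_1,\Sigma)$ or $\Pi_2:N_p(\mu_2,\Sigma)$, using training samples of sizes $N_1$ and $N_2$. Put $N=N_1+N_2$ and $n=N-2$. Let $\bar x_1,\bar x_2$ be the sample means, $S$ the pooled sample covariance matrix, and $\hat d=\bar x_1-\bar x_2$. Ridge type linear discriminant analysis (RTLDA) uses

$$W_r=\hat d'(S+\lambda I)^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\},\qquad \lambda=\frac{\sqrt p}{n}\cdot\frac{\operatorname{tr}S}{p}.$$

Its EPMC for $\Pi_1$ is $e(2|1)=\Pr(W_r\le0\mid x\in\Pi_1)$.

Write $d=\mu_1-\mu_2$, $\Delta_0=d'd/p$, $\Delta_1=d'\Sigma d/p$ and $a_i=\operatorname{tr}\Sigma^i/p$. For $n=O(p^\delta)$ with $\delta<1/2$, Hyodo (2009) approximated $e(2|1)$ by $\Phi(\xi)$ and estimated it by $\Phi(\hat\xi)$, where $\Phi$ is the standard normal distribution function. After simplification,

$$\xi=-\frac{\sqrt p\,\{\Delta_0+a_1(N_1-N_2)/(N_1N_2)\}}{2\{\Delta_1+Na_2/(N_1N_2)\}^{1/2}},\qquad 
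\hat\xi=-\frac{\hat d'\hat d-2\operatorname{tr}(S)/N_1}{2(\hat d'S\hat d)^{1/2}}.$$

He showed that $e(2|1)-\Phi(\xi)\to0$. Under the assumptions of Section 2, both terms are exponentially small, so a finer comparison must involve their logarithms. We therefore consider

$$R=-\frac1p\log e(2|1),\qquad Q=\frac{\Delta_0^2}{8\Delta_1},\qquad \hat Q=-\frac1p\log\Phi(\hat\xi).$$

Here $Q$ is the exponent of $\Phi(\xi)$, and $\hat Q$ estimates it consistently. The true exponent $R$ can be smaller than $Q$, because rare training samples can dominate the EPMC.

One might hope to repair this with higher moments, cross-validation or the bootstrap. Theorem 1 shows that no repair is possible for any $\delta<1$: if some estimator of $R$ is uniformly consistent over the small perturbations of a set of parameters and their rotations about $d$, then $\hat Q$ is already uniformly consistent on that set. Theorem 2 shows that the special role of $(\Delta_0,\Delta_1)$ is shared by all invariant rules whose exponent is estimable.

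Later work on ridge rules includes the second order expansion of Kubokawa, Hyodo and Srivastava (2013), and the limiting error rates of Dobriban and Wager (2018) and Wang and Jiang (2018). These concern $p$ and $n$ of the same order, and absolute rather than logarithmic accuracy. Wang and Thrampoulidis (2020) and Minsker, Ndaoud and Shen (2021) gave exponential bounds for the conditional error of ridge rules, valid for typical training samples. Zhu and Lu (2026) studied rare training samples in ridge and ridgeless regression.

The closest lower bound that we know is due to Kong and Valiant (2018). They showed that estimating the unexplained variance in a well conditioned regression with unknown covariance requires, in the worst case, a sample size whose exponent in $p$ tends to $1$ as the permitted error tends to $0$. We also use the familiar idea of comparing two distributions that agree in their low order moments. Our bound, however, concerns the error of a trained rule, for which no formula need be available, and for RTLDA it holds around every parameter at which the approximation fails. The new step is Lemma 4. It uses invariance to carry sensitivity of the exponent in any direction orthogonal to $d$ over to a direction that the data cannot detect.

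Section 2 contains the lower bounds. Section 3 gives explicit cases on both sides of the dichotomy, and Section 4 concludes. Three lemmas are proved in the Appendix.

## §2. Lower bounds for estimating the exponent of EPMC

We make the following assumptions, where $K\ge1$ is fixed.

**B1:** $\min(N_1,N_2)\to\infty$ and $N=O(p^\delta)$ as $p\to\infty$, with $0<\delta<1$.

**B2:** $(\mu_1,\mu_2,\Sigma)\in\Theta(K)$, that is, $K^{-1}I\le\Sigma\le KI$ and $K^{-1}\le\Delta_0\le K$.

The parameters depend on $p$, and all arguments also apply along subsequences. Terms $o(1)$ are uniform on $\Theta(K)$, and inequalities are asserted for large $p$. The letter $C$ denotes positive constants depending only on $K$ and $\delta$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, $u\circ v=uv'+vu'$, and $q_1=d/|d|$.

In the lower bounds the means are held fixed, and we write $\Sigma\in\Theta(K)$ and $R(\Sigma)$. Let $\mathcal O$ be the group of orthogonal matrices $O$ with $Od=d$. For $0<\varepsilon\le1/(2K)$, put

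$$\mathcal U(\Sigma,\varepsilon)=\{O\tilde\Sigma O':\ \|\tilde\Sigma-\Sigma\|\le\varepsilon,\ O\in\mathcal O\}\subset\Theta(2K).$$

For $\Sigma=I$ this is an ordinary ball. We say that $R$ is *$c$-inestimable* on a set $\mathcal U$ if

$$\liminf_{p\to\infty}\ \inf_{\hat R}\ \sup_{\Sigma\in\mathcal U}\ \Pr\nolimits_\Sigma\{|\hat R-R(\Sigma)|\ge c\}\ge\frac12 .$$

The infimum is over all functions of the training samples, and these may use $\mu_1$ and $\mu_2$.

### 2.1. Lemmas

Write $nS=YY'$, where $Y$ is $p\times n$ with independent $N_p(0,\Sigma)$ columns. Let $P$ be the orthogonal projector onto its column space, and set

$$w=(I-P)q_1,\qquad \tilde w=\frac{\lambda(S+\lambda I)^{-1}\hat d}{|d|},\qquad h(w)=\frac{|w|^4}{w'\Sigma w}.$$

Then $\Delta_0h(q_1)/8=Q$. Differentiation shows that $h$ is $C$-Lipschitz on the unit ball.

Let $P_0$ be the projector onto the column space of $\Sigma^{-1/2}Y$. It is uniformly distributed among projectors of rank $n$. If $mI\le\Sigma\le MI$, then

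$$P\le m^{-1}\Sigma^{1/2}P_0\Sigma^{1/2},\qquad E|Pv|^2\le\frac{Mn}{mp}|v|^2 .\tag{2.1}$$

**Lemma 1.** *Under B1 and B2 there are a constant $L=L(K)$ and an event $\mathcal G$, determined by the training samples, with $\Pr(\mathcal G^c)\le e^{-K^2p}$ and the following properties on $\mathcal G$.*

(i) *$Y'Y\ge(p/L)I$, $|w|\ge1/L$ and $|\tilde w-w|=o(1)$.*

(ii) *The observation $x=\mu_1+z_0$ is misclassified exactly when $-\tilde w'z_0/(\tilde w'\Sigma\tilde w)^{1/2}\ge s$. Here $s$ depends only on the training samples, $s\ge\sqrt p/C$, and $s^2/(2p)=\Delta_0h(w)/8+o(1)$.*

*Moreover,*

$$e(2|1)=e^{o(p)}\,E\exp\{-p\Delta_0h(w)/8\}.\tag{2.2}$$

A classification rule is called *invariant* if its decision is unchanged when one rigid motion (an orthogonal map followed by a translation) is applied to all $N+1$ observations. In Lemmas 2–4, $e$ denotes either $e(2|1)$ for RTLDA, or the average EPMC $\{e(2|1)+e(1|2)\}/2$ of an arbitrary invariant rule. In both cases $R=-p^{-1}\log e$.

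We have $R\le K^2/8+o(1)$ on $\Theta(K)$. In the first case this follows from (2.2) and $h\le K$. In the second it follows from the Bayes bound $e\ge\Phi(-(d'\Sigma^{-1}d)^{1/2}/2)$.

Let $Z$ be the $p\times(N+1)$ matrix of all observations minus their population means. The motion $x\mapsto\mu_1+O(x-\mu_1)$ fixes both means when $O\in\mathcal O$. Hence

$$e=E_\Sigma\,\varphi(Z),\qquad 0\le\varphi\le1,\qquad \varphi(OZ)=\varphi(Z)\quad(O\in\mathcal O).$$

Let $\pi$ be the law of $Z$ given misclassification. It has density $\varphi/e$ with respect to the law of $Z$. Define the positive semidefinite matrix

$$B=B(\Sigma)=p^{-1}\Sigma^{-1}E_\pi[ZZ']\,\Sigma^{-1}.$$

**Lemma 2.** *Under B1 and B2, the following hold.*

(i) *$\|B\|\le C$.*

(ii) *The derivative of $R$ in a symmetric direction $H$ is $-\frac12\operatorname{tr}(HB)+\frac{N+1}{2p}\operatorname{tr}(H\Sigma^{-1})$. In particular, $R$ is $C$-Lipschitz in $\Sigma$ for the trace norm.*

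(iii) *If $|f|=1$, $t\in\mathbb R$ and $\Sigma+tff'\in\Theta(K)$, then $1+tf'\Sigma^{-1}f\in[K^{-2},K^2]$ and*
$$R(\Sigma)-R(\Sigma+tff')\ge\frac{t\,f'Bf}{2(1+tf'\Sigma^{-1}f)}-o(1).$$

(iv) *$u'\Sigma Bv=u'B\Sigma v$ for all $u,v\perp d$.*

From now on, $k$ is the smallest integer greater than $\delta/(1-\delta)$.

**Lemma 3.** *Assume B1. Let $\Sigma_0,\Sigma_1\in\Theta(K)$, and let $H=\Sigma_1-\Sigma_0$ satisfy one of the following conditions.*

(a) *$H=tff'$, where the unit vector $f$ is orthogonal to $d,\Sigma_0d,\dots,\Sigma_0^{k-1}d$.*

(b) *$\delta<1/2$, $d'Hd=0$ and $\|H\|_1=O(1)$.*

*If $|R(\Sigma_0)-R(\Sigma_1)|\ge2c$ for large $p$, then $R$ is $c$-inestimable on $\{O\Sigma_iO':O\in\mathcal O,\ i=0,1\}$.*

Lemmas 1–3 are proved in the Appendix. Lemmas 2 and 3 lead to the main step.

**Lemma 4.** *Assume B1 and B2. Let $\gamma>0$, and suppose that for large $p$ some unit vector $f\perp d$ satisfies $f'B(\Sigma)f\ge\gamma$. Then, for each $0<\varepsilon\le1/(2K)$, there is $c=c(\gamma,\varepsilon,K,\delta)>0$ such that $R$ is $c$-inestimable on $\mathcal U(\Sigma,\varepsilon)$.*

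**Proof.** Put $t=\varepsilon/3$. By Lanczos tridiagonalization, there is an orthonormal basis $q_1,\dots,q_p$, beginning with $d/|d|$, in which $\Sigma+tff'$ is tridiagonal with nonnegative off-diagonal entries. For a constant $0<\eta\le\varepsilon/6$, set

$$\Sigma_0=\Sigma+tff'+\eta\sum_{j=1}^kq_j\circ q_{j+1}.$$

The last term has operator norm at most $2\eta$ and trace norm at most $2k\eta$. All covariance matrices below are within $\varepsilon$ of $\Sigma$, so Lemma 2 applies with $2K$ in place of $K$.

By Lemma 2(iii), $R(\Sigma)-R(\Sigma+tff')\ge t\gamma/C-o(1)$. By Lemma 2(ii), therefore,

$$R(\Sigma_0-tff')-R(\Sigma_0)\ge t\gamma/C-C\eta-o(1).$$

By Lemma 2(iii), applied at $\Sigma_0$ with step $-t$, the left side is at most $Ct\,f'B(\Sigma_0)f+o(1)$. We can thus fix $\eta=\eta(\gamma,\varepsilon,K,\delta)$ so small that $f'B(\Sigma_0)f\ge\gamma/C$.

Now write $B=B(\Sigma_0)$, and define

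$$V_j=\operatorname{span}(q_{j+1},\dots,q_p),\qquad b_j=\max\{v'Bv:\ v\in V_j,\ |v|=1\}.$$

We have shown that $b_1\ge\gamma/C$. For $1\le j\le k-1$, tridiagonality gives

$$\Sigma_0q_{j+2}=\beta q_{j+1}+v,\qquad \beta\ge\eta,\quad v\in V_{j+1},\quad |v|\le C.$$

Both $q_{j+1}$ and $q_{j+2}$ are orthogonal to $d$. Lemma 2(iv) then gives

$$\beta\,q_{j+1}'Bq_{j+1}=q_{j+2}'B\Sigma_0q_{j+1}-v'Bq_{j+1}\le C\sqrt{b_{j+1}},$$

where we used the Cauchy–Schwarz inequality for $B$ and $\|B\|\le C$. Hence

$$b_j\le2(q_{j+1}'Bq_{j+1}+b_{j+1})\le C\eta^{-1}\sqrt{b_{j+1}} .$$

After $k-1$ steps, we obtain $b_k\ge c_1$ for some $c_1=c_1(\gamma,\varepsilon,K,\delta)>0$.

Choose a unit vector $f_*\in V_k$ with $f_*'Bf_*=b_k$, and put $\Sigma_1=\Sigma_0+tf_*f_*'$. By Lemma 2(iii), $R(\Sigma_0)-R(\Sigma_1)\ge tc_1/C-o(1)$. The vectors $d,\dots,\Sigma_0^{k-1}d$ lie in $\operatorname{span}(q_1,\dots,q_k)$ and so are orthogonal to $f_*$. Lemma 3(a) completes the proof. □

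### 2.2. The ridge type rule

**Theorem 1.** *Let $R=-p^{-1}\log e(2|1)$ for RTLDA, and assume B1 and B2.*

(i) *Uniformly on $\Theta(K)$, we have $-p^{-1}\log\Phi(\xi)=Q+o(1)$, $\hat Q-Q\to0$ in probability, and $R\le Q+o(1)$.*

(ii) *Suppose that $\liminf_p(Q-R)\ge\gamma>0$ along a sequence of parameters. Then, for each $0<\varepsilon\le1/(2K)$, there is $c=c(\gamma,\varepsilon,K,\delta)>0$ such that $R$ is $c$-inestimable on $\mathcal U(\Sigma,\varepsilon)$.*

**Proof.** (i) We have $|\hat d-d|=o_P(\sqrt p)$ and $\operatorname{tr}S=O_P(p)$. Also, $\hat d'S\hat d/\hat d'\Sigma\hat d$ is distributed as $\chi_n^2/n$. Since $-\log\Phi(-s)\sim s^2/2$ as $s\to\infty$, the first two claims follow. By (2.1), $|w-q_1|\to0$ in probability, so (2.2) gives the third.

(ii) Write $\Sigma q_1=\sigma q_1+\beta q_2$, where $q_2\perp q_1$ is a unit vector and $\beta\ge0$. Adding $\eta\,q_1\circ q_2$ to $\Sigma$ leaves $Q$ unchanged and changes $R$ by at most $C\eta$. We make this change with a sufficiently small constant $\eta\le\varepsilon/2$, and replace $(K,\varepsilon)$ by $(2K,\varepsilon/2)$. We may then assume

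$$\beta\ge\eta,\qquad Q-R\ge\gamma/2 .$$

Let $b=\max\{v'B(\Sigma)v:\ v\perp d,\ |v|=1\}$. By Lemma 4, it suffices to bound $b$ below by a positive constant.

Choose $c_0=c_0(\gamma,K)>0$ so that $|Pq_1|\le c_0$ implies $\Delta_0h(w)/8\ge Q-\gamma/4$. Put $\mathcal E=\mathcal G\cap\{|Pq_1|>c_0\}$. By Lemma 1,

$$\pi(\mathcal E^c)\le e^{pR}\left\{e^{-K^2p}+e^{-p(Q-\gamma/4)+o(p)}\right\}\to0 .$$

Let $g=q_2-(\beta/\sigma)q_1$, so that $\Sigma g\perp d$. Since $q_2'w=-(\beta/\sigma)|Pq_1|^2-g'Pq_1$, we have

$$\eta c_0^2/C\le|q_2'w|+|Pg|\quad\text{on }\mathcal E.\tag{2.3}$$

We bound the two terms on the right in mean square under $\pi$. On $\mathcal G$ we have $|Pg|^2\le(L/p)|Y'g|^2$, and always $YY'\le ZZ'$. Thus

$$E_\pi[\,|Pg|^21_{\mathcal E}]\le L(\Sigma g)'B(\Sigma g)\le Cb.\tag{2.4}$$

Next, given the training samples, the noise of the new observation can be written as

$$z_0=-\zeta\,\frac{\Sigma\tilde w}{(\tilde w'\Sigma\tilde w)^{1/2}}+z_\perp .$$

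Here $\zeta=-\tilde w'z_0/(\tilde w'\Sigma\tilde w)^{1/2}$ is standard normal, and $z_\perp$ is centered and independent of $\zeta$. On $\mathcal G$, misclassification is the event $\zeta\ge s$. Therefore, on $\mathcal G$,

$$E_\pi[(q_2'\Sigma^{-1}z_0)^2\mid\text{training samples}]\ge\frac{s^2(q_2'\tilde w)^2}{\tilde w'\Sigma\tilde w}\ge\frac{p\,(q_2'\tilde w)^2}{C}.$$

Since $z_0z_0'\le ZZ'$, and $|\tilde w-w|=o(1)$ on $\mathcal G$, it follows that

$$E_\pi[(q_2'w)^21_{\mathcal E}]\le C\,q_2'Bq_2+o(1)\le Cb+o(1).\tag{2.5}$$

Combining (2.3)–(2.5) gives $b\ge\eta^2c_0^4/C$ for large $p$. □

**Corollary 1.** *Assume B1. Let $\Theta_p\subset\Theta(K)$ be arbitrary sets, and fix $0<\varepsilon\le1/(2K)$. Suppose that some estimator of the exponent $R$ of RTLDA is uniformly consistent on*

$$\{(\mu_1,\mu_2,\tilde\Sigma):\ (\mu_1,\mu_2,\Sigma)\in\Theta_p,\ \tilde\Sigma\in\mathcal U(\Sigma,\varepsilon)\}.$$

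*Then $\sup_{\Theta_p}|R-Q|\to0$, and $\hat Q$ is uniformly consistent for $R$ on $\Theta_p$.*

**Proof.** If $\sup_{\Theta_p}|R-Q|\not\to0$, then Theorem 1(i) gives a subsequence of parameters with $Q-R\ge\gamma>0$. Theorem 1(ii) contradicts the hypothesis along this subsequence. The claim about $\hat Q$ follows from Theorem 1(i). □

The obstruction is specific to the *expected* error. By Lemma 1 and (2.1), the error conditional on the training samples has exponent $Q+o_P(1)$ throughout $\Theta(K)$, and $\hat Q$ estimates it consistently.

### 2.3. Arbitrary invariant rules

**Theorem 2.** *Assume B1, and let $R$ be the exponent of the average EPMC of any sequence of invariant rules.*

(i) *Let $A,\gamma>0$. Suppose that $\Sigma,\Sigma^*\in\Theta(K)$, with the same means, satisfy*
$$\|\Sigma^*-\Sigma\|_1\le A,\qquad d'\Sigma^*d=d'\Sigma d,\qquad \liminf_p|R(\Sigma^*)-R(\Sigma)|\ge\gamma .$$
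*Then $R$ is $c$-inestimable on $\Theta(2K)$, where $c=c(\gamma,A,K,\delta)>0$ does not depend on the rule. If $\delta<1/2$, any $c<\gamma/2$ may be used.*

(ii) *Suppose that $R$ has a uniformly consistent estimator on $\Theta(2K)$. Then the exponents at any two points of $\Theta(K)$ with the same $\Sigma$, $\Delta_0$ and $\Delta_1$ differ by $o(1)$, uniformly.*

**Proof.** (i) Put $H=\Sigma^*-\Sigma$ and $J=I-q_1q_1'$. Since $q_1'Hq_1=0$,

$$H=JHJ+(Hq_1)\circ q_1,\qquad Hq_1\perp d.\tag{2.6}$$

By Lemma 2(ii) and the mean value theorem, $|\operatorname{tr}(HB)|\ge2\gamma-o(1)$ at some point of the segment from $\Sigma$ to $\Sigma^*$. Let $b=\|JBJ\|$ at that point. By (2.6) and the Cauchy–Schwarz inequality,

$$|\operatorname{tr}(HB)|\le Ab+2A\sqrt{b\|B\|}\le CA\sqrt b .$$

Thus $b\ge\gamma^2/(CA^2)$, and Lemma 4 applies at that point with $\varepsilon=1/(2K)$. The statement for $\delta<1/2$ is Lemma 3(b).

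(ii) Let $d$ and $d^*$ be the two mean differences. They have equal length, so a Householder reflection $O$ maps $d^*$ to $d$. By invariance, the exponent at $(d^*,\Sigma)$ equals the exponent at $(d,O\Sigma O)$. The matrix $O\Sigma O-\Sigma$ has rank at most $2$ and trace norm at most $2K$. Also, $d'O\Sigma Od=d^{*\prime}\Sigma d^*=d'\Sigma d$. If the conclusion failed, (i) would apply along a subsequence, contradicting consistency. □

## §3. Examples

We return to RTLDA and show that both cases of Theorem 1 occur. Define

$$\psi(x)=\min_{0<u\le1}\left\{-\frac12\log u+\frac{xu}8\right\}=
\begin{cases}x/8,&0<x\le4,\\[2pt] \tfrac12\{1+\log(x/4)\},&x>4.\end{cases}$$

### 3.1. Covariance matrices with given eigenvalue bounds

**Proposition 1.** *Assume B1 and B2. Let $mI\le\Sigma\le MI$ for fixed $0<m\le M$, and put $\kappa=M/m$.*

(i) $\psi(\Delta_0/(\kappa M))-o(1)\le R\le\psi(\kappa\Delta_0/m)+o(1)$.

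(ii) *If $\Delta_0\le D$ for a constant $D<8m/\{\kappa(3\kappa-1)\}$, then $R=Q+o(1)$ uniformly.*

**Proof.** (i) We have $|w|^2=\min_a|q_1-Ya|^2$. On the other hand,

$$\min_a|\Sigma^{-1/2}(q_1-Ya)|^2=(q_1'\Sigma^{-1}q_1)\,U,\qquad U\sim\mathrm{Beta}\left(\tfrac{p-n}2,\tfrac n2\right).$$

Hence $U/\kappa\le|w|^2\le\kappa U$, and so $U/(\kappa M)\le h(w)\le\kappa U/m$.

The logarithm of the normalizing constant of this beta density is $O(n\log p)=o(p)$. Thus $\Pr(U\le u)=u^{p/2}e^{o(p)}$ for each fixed $u\in(0,1]$. Laplace's method gives $Ee^{-pxU/8}=e^{-p\psi(x)+o(p)}$. This is uniform for bounded $x$, by monotonicity in $x$ and continuity of $\psi$. Now apply (2.2).

(ii) Write $\Sigma q_1=\sigma q_1+\beta q_2$ as before, and note that $0\le\beta\le(M-m)/2$. Put $x=|Pq_1|^2$ and $y=|Pq_2|^2$. Then

$$w'\Sigma w\le\sigma-2\sigma x+\beta(x+y)+Mx\le\sigma(1-x)+\tfrac32(M-m)(x+y).$$

It follows that

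$$h(w)\ge\frac{2(1-x)}\sigma-\frac{w'\Sigma w}{\sigma^2}\ge\frac1\sigma-\frac{3\kappa-1}{2m}(x+y).$$

Let the columns of $V$ be an orthonormal basis of $\Sigma^{1/2}\operatorname{span}(q_1,q_2)$, and put $\Lambda=\det(I_2-V'P_0V)$. By (2.1),

$$x+y\le\kappa\operatorname{tr}(V'P_0V)\le-\kappa\log\Lambda .$$

Thus (2.2) gives

$$e(2|1)\le e^{-pQ+o(p)}E\Lambda^{-ap},\qquad a=\frac{D\kappa(3\kappa-1)}{16m}<\frac12 .$$

The variable $\Lambda$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\alpha,n/2)$ variables with $\alpha=(p-n)/2$ and $\alpha=(p-n-1)/2$. Since $a<1/2$, Stirling's formula shows that each contributes to $E\Lambda^{-ap}$ the factor

$$\frac{\Gamma(\alpha-ap)\,\Gamma(\alpha+n/2)}{\Gamma(\alpha)\,\Gamma(\alpha-ap+n/2)}=e^{O(n)} .$$

Hence $R\ge Q-o(1)$. Theorem 1(i) gives the reverse inequality. □

Since $Q\ge\Delta_0/(8M)$ and $\psi$ grows logarithmically, Theorem 1(ii) applies to *every* $\Sigma$ with eigenvalues in $[m,M]$ once $\Delta_0$ exceeds a constant depending on $m$ and $M$. At $\Sigma=I$ the threshold is exact.

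**Corollary 2.** *Assume B1, and let $\Delta_0>0$ be constant.*

(i) *If $\Delta_0<4$, then $\hat Q$ is uniformly consistent for $R$ on $\{\|\Sigma-I\|\le\varepsilon\}$ for some $\varepsilon>0$.*

(ii) *If $\Delta_0>4$, then for every $\varepsilon\in(0,1)$ there is $c>0$ such that $R$ is $c$-inestimable on $\{\|\Sigma-I\|\le\varepsilon\}$.*

**Proof.** The bound in Proposition 1(ii) tends to $4$ as $m,M\to1$, which gives (i). At $\Sigma=I$, Proposition 1(i) gives $R\to\psi(\Delta_0)$. For $\Delta_0>4$ this is less than $Q=\Delta_0/8$, so Theorem 1(ii) applies. □

### 3.2. One spiked eigenvalue

The unavoidable estimation error need not be small, and it can occur at any signal strength.

**Proposition 2.** *Assume B1, and fix $\Delta_0>0$ and $\kappa>1$. For a unit vector $f\perp d$, put $\Sigma_f=I+(\kappa-1)ff'$. Then*

$$R(\Sigma_f)\le r_\kappa+o(1),\qquad r_\kappa=\sqrt{\Delta_0/\kappa}+\frac1{2\kappa}.$$

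*Consequently, $R$ is $c$-inestimable on $\{I\}\cup\{\Sigma_f:f\perp d,\ |f|=1\}$ whenever $0<2c<\psi(\Delta_0)-r_\kappa$.*

**Proof.** Fix $t>0$, and let $y_1$ be the first column of $Y$. Consider the event that

$$|q_1'y_1-t\sqrt p|\le1,\qquad |f'y_1-\sqrt p|\le1,$$

and that the part of $y_1$ orthogonal to $q_1$ and $f$ has squared length within $p^{3/4}$ of $p$. Its probability is $\exp\{-p(t^2+\kappa^{-1})/2+o(p)\}$.

Write $P=y_1y_1'/|y_1|^2+P_2$. Applying (2.1) in the space $y_1^\perp$ gives $E[\,|P_2q_1|^2\mid y_1]\le\kappa(n-1)/(p-1)$. Conditionally on the above event, we therefore have, in probability,

$$|w|^2\to\frac2{2+t^2},\qquad f'w\to-\frac t{2+t^2}.$$

Since $w'\Sigma_fw\ge\kappa(f'w)^2$, it follows that $h(w)\le4/(\kappa t^2)+o_P(1)$ on this event. By (2.2),

$$R(\Sigma_f)\le\frac{t^2+\kappa^{-1}}2+\frac{\Delta_0}{2\kappa t^2}+o(1).$$

Taking $t^2=(\Delta_0/\kappa)^{1/2}$ gives the first claim. The second follows from $R(I)\to\psi(\Delta_0)$ and Lemma 3(a). □

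For instance, let $\Delta_0=4$ and $\kappa=100$. The exponent tends to $0.5$ at $I$ and is asymptotically at most $0.205$ at $\Sigma_f$. The two matrices have the same $\Delta_0$ and $\Delta_1$, and the same limit of every $a_i$.

## §4. Conclusion

Under B1 and B2, Hyodo's estimator is consistent on the logarithmic scale whenever $R-Q\to0$, and this holds for every $\delta<1$. Where $Q-R$ stays positive, no estimator is uniformly consistent over the small perturbations of $\Sigma$ and their rotations about $d$. In this sense its range of validity cannot be enlarged. For any invariant rule, a uniformly estimable exponent depends on the mean difference, for given $\Sigma$, asymptotically only through $(\Delta_0,\Delta_1)$.

We have not optimized the constant $c$ in Theorems 1 and 2, and the value given by the proof deteriorates as $\delta\to1$. Sample sizes $N=p^{1-o(1)}$ and the boundary case $\Delta_0=4$ of Corollary 2 are not covered.

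## Appendix

### A.1. Preliminary result

The following lemma bounds the sensitivity of every invariant test. Its proof repeatedly differentiates an invariance, as is done for Ward identities in random matrix theory.

**Lemma A.1.** *Let $X$ be $p\times N$ with independent $N_p(0,\Sigma)$ columns. Let $F(\Sigma)=E_\Sigma\,\omega(X)$, where $|\omega|\le1$ and $\omega(OX)=\omega(X)$ for all $O\in\mathcal O$. Assume B1 and B2. If $|g|,|f|\le1$ and $g$ is orthogonal to $d,\Sigma d,\dots,\Sigma^{k-1}d$, then*

$$|DF(\Sigma)[g\circ f]|\le C\left\{(N/p)^{1/2}+N^{(k+1)/2}p^{-k/2}\right\}=o(1).$$

**Proof.** For $1\le j\le k+1$, define a tensor of order $2j$ on $\mathbb R^p$ by

$$T_j(v_1,\dots,v_{2j})=D^jF(\Sigma)[v_1\circ v_2,\dots,v_{2j-1}\circ v_{2j}].$$

*Step 1: the size of $T_j$.* Let $\rho$ be the density of $X$. By the heat equation, differentiating $\rho$ with respect to $\Sigma$ in the direction $u\circ v$ is the same as applying $\sum_{l=1}^N\partial_{u,l}\partial_{v,l}$. Here $\partial_{u,l}$ differentiates in column $l$ along $u$. Thus $T_j$ is obtained from the tensor $\int\omega\,\nabla^{2j}\rho$ on $\mathbb R^{pN}$ by contracting $j$ pairs of column indices.

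After whitening, Bessel's inequality for Hermite polynomials bounds the Hilbert–Schmidt norm of $\int\omega\,\nabla^{2j}\rho$ by $K^j\sqrt{(2j)!}$. Each entry of the contraction is a sum of $N^j$ entries of this tensor, and different sums use disjoint sets of entries. By the Cauchy–Schwarz inequality,

$$\|T_j\|_{HS}\le CN^{j/2}.\tag{A.1}$$

*Step 2: an identity.* Let $\Omega$ be skew-symmetric with $\Omega d=0$, and write $[\Omega,H]=\Omega H-H\Omega$. Invariance gives $DF(\Gamma)[[\Omega,\Gamma]]=0$ for every positive definite $\Gamma$. Differentiating $j$ times at $\Gamma=\Sigma$ gives

$$D^{j+1}F[[\Omega,\Sigma],H_1,\dots,H_j]+\sum_{i=1}^jD^jF[H_1,\dots,[\Omega,H_i],\dots,H_j]=0.\tag{A.2}$$

Let $u_1,\dots,u_\ell$ be an orthonormal basis of the orthogonal complement of $\{d,f,g,\Sigma g,\dots,\Sigma^kg\}$, chosen so that $u_i'\Sigma u_{i'}=0$ for $i\ne i'$. We have $\ell\ge p/2$. For distinct indices $i_1,\dots,i_{j-1}$ and exponents $s_1,\dots,s_{j-1}\in\{0,1\}$, let $\mathbf v$ denote the list

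$$\Sigma^{s_1}u_{i_1},\ u_{i_1},\ \dots,\ \Sigma^{s_{j-1}}u_{i_{j-1}},\ u_{i_{j-1}}.$$

The list is empty when $j=1$.

Suppose that $j\le k$. Take $a=\Sigma^rg$ with $0\le r\le j-1$, and let $u=u_i$ with $i$ a new index. Put $\Omega=au'-ua'$. The hypothesis on $g$ gives $a\perp d$, so $\Omega d=0$. Also, $\Omega$ annihilates every vector in $\mathbf v$, and

$$\Omega u=a,\qquad \Omega f=-(a'f)u,\qquad [\Omega,\Sigma]=a\circ\Sigma u-\Sigma a\circ u .$$

Apply (A.2) with $H_1,\dots,H_j$ formed from consecutive pairs of the list $(u,\mathbf v,f)$. Since $[\Omega,x\circ y]=\Omega x\circ y+x\circ\Omega y$, we obtain

$$T_j(a,\mathbf v,f)=(a'f)\,T_j(u,\mathbf v,u)-T_{j+1}(a,\Sigma u,u,\mathbf v,f)+T_{j+1}(\Sigma a,u,u,\mathbf v,f).\tag{A.3}$$

*Step 3: averaging.* For $j\le k+1$, average $|T_j(\Sigma^rg,\mathbf v,f)|$ over all distinct $i_1,\dots,i_{j-1}$. Let $\alpha_j$ be the maximum of this average over $0\le r\le j-1$ and $s_1,\dots,s_{j-1}$.

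For different index tuples, the tensor products of the arguments are mutually orthogonal, because the vectors $u_{i_1},\dots,u_{i_{j-1}}$ occupy fixed positions. Their norms are at most $C$, and there are at least $p^{j-1}/C$ tuples. By (A.1), Bessel's inequality and the Cauchy–Schwarz inequality,

$$\alpha_j\le CN^{j/2}p^{-(j-1)/2}.$$

The term $|T_j(u,\mathbf v,u)|$ has $j$ free indices, so the same argument bounds its average by $C(N/p)^{j/2}$. Averaging absolute values in (A.3) therefore gives

$$\alpha_j\le C(N/p)^{j/2}+2\alpha_{j+1},\qquad 1\le j\le k.$$

Since $\alpha_1=|DF(\Sigma)[g\circ f]|$, iteration and the bound on $\alpha_{k+1}$ prove the stated inequality. Its right side tends to $0$ because $\delta(k+1)<k$. □

### A.2. Proof of Lemma 1

Put $J=I-q_1q_1'$. For a fixed unit vector $a\in\mathbb R^n$, $|Ya|^2$ is stochastically at most $K\chi_p^2$, and $|JYa|^2$ is stochastically at least $\chi^2_{p-1}/K$. By Chernoff bounds, we can choose $L=L(K)\ge1$ so that each of the inequalities

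$$|Ya|\le\tfrac12\sqrt{Lp},\qquad |JYa|\ge2\sqrt{p/L}$$

fails with probability at most $e^{-(K^2+1)p}$.

Let $\mathcal G$ be the event that both inequalities hold on a $1/(4L)$-net of the unit sphere of $\mathbb R^n$, and that $\bar z_i=\bar x_i-\mu_i$ satisfies $|\bar z_i|\le\sqrt p\,N_i^{-1/4}$ for $i=1,2$. The net can be chosen with at most $(1+8L)^n=e^{o(p)}$ points. The bound on $\bar z_i$ fails with probability at most $\Pr(\chi_p^2>p\sqrt{N_i}/K)$. Since $N_i\to\infty$, we get $\Pr(\mathcal G^c)\le e^{-K^2p}$.

On $\mathcal G$, approximation by the net gives $\|Y\|\le\sqrt{Lp}$ and $|JYa|\ge\sqrt{p/L}$ for every unit vector $a$. Hence $Y'Y\ge(p/L)I$ and

$$|w|^2=\min_{a\ne0}\frac{|JYa|^2}{|Ya|^2}\ge L^{-2}.$$

Furthermore $n\lambda\le L\sqrt p$, so that

$$\|\lambda(S+\lambda I)^{-1}-(I-P)\|\le\frac{n\lambda}{p/L}\le\frac{L^2}{\sqrt p}.$$

Together with the bounds on $\bar z_i$, this proves (i).

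Since $\lambda W_r/|d|=\tilde w'\{z_0+(d-\bar z_1-\bar z_2)/2\}$ and $w'q_1=|w|^2$, assertion (ii) holds with

$$s=\frac{\tilde w'(d-\bar z_1-\bar z_2)}{2(\tilde w'\Sigma\tilde w)^{1/2}}=\sqrt p\left\{\tfrac12\sqrt{\Delta_0h(w)}+o(1)\right\}.$$

On $\mathcal G$, the conditional error is thus $\Phi(-s)=\exp\{-p\Delta_0h(w)/8+o(p)\}$. Since $\Delta_0h(w)/8\le K^2/8$, the contribution of $\mathcal G^c$ to either side of (2.2) is negligible. □

### A.3. Proof of Lemma 2

(i) For a unit vector $v$, the variable $G=|Z'\Sigma^{-1}v|^2/(v'\Sigma^{-1}v)$ has the $\chi^2_{N+1}$ distribution. By Jensen's inequality,

$$\exp(E_\pi G/4)\le E_\pi\exp(G/4)\le2^{(N+1)/2}\exp(pR).$$

Hence $v'Bv\le K\{4R+2(N+1)p^{-1}\log2\}\le C$.

(ii) The formula follows by differentiating the normal density under the integral sign. The Lipschitz bound follows from (i) and the convexity of $\{\Sigma:K^{-1}I\le\Sigma\le KI\}$.

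(iii) Put $\tau=1+tf'\Sigma^{-1}f$. This is an eigenvalue of $\Sigma^{-1}(\Sigma+tff')$, so it lies in $[K^{-2},K^2]$. By the Sherman–Morrison formula,

$$\frac{e(\Sigma+tff')}{e(\Sigma)}=\tau^{-(N+1)/2}E_\pi\exp\left\{\frac{t\,|Z'\Sigma^{-1}f|^2}{2\tau}\right\}.$$

Take logarithms and apply Jensen's inequality.

(iv) Put $\Omega=uv'-vu'$, so that $\Omega d=0$. By invariance, the derivative of $R$ in the direction $\Omega\Sigma-\Sigma\Omega$ vanishes. By (ii), this means that $\operatorname{tr}\{\Omega(\Sigma B-B\Sigma)\}=0$. Since $\Sigma B-B\Sigma$ is skew-symmetric, the trace equals $-2u'(\Sigma B-B\Sigma)v$. □

### A.4. Proof of Lemma 3

Let $\hat R$ be any estimator, regarded as a function of the training noise matrix $X$. Let $\bar R$ be the midpoint of $R(\Sigma_0)$ and $R(\Sigma_1)$. Using Haar probability measure on $\mathcal O$, define

$$\omega(X)=\int_{\mathcal O}1\{\hat R(OX)\ge\bar R\}\,dO,\qquad F(\Sigma)=E_\Sigma\,\omega(X)=\int_{\mathcal O}\Pr\nolimits_{O\Sigma O'}(\hat R\ge\bar R)\,dO .$$

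Put $\Sigma_s=\Sigma_0+sH$ for $0\le s\le1$.

In case (a), induction gives $\Sigma_s^jd=\Sigma_0^jd$ for $j\le k-1$. So Lemma A.1 applies at every $\Sigma_s$ with $g=f$.

In case (b), $k=1$. By (2.6) and the spectral decomposition of $JHJ$, the matrix $H$ is a linear combination of matrices $g\circ f$ with $g\perp d$ and $|g|=|f|=1$. The absolute values of the coefficients have bounded sum, and Lemma A.1 applies to each term.

In both cases, integration over $s$ gives $F(\Sigma_1)-F(\Sigma_0)=o(1)$, uniformly in $\hat R$.

Suppose that $R(\Sigma_0)>R(\Sigma_1)$; the other case is symmetric. The function $R$ is constant on each orbit $\{O\Sigma_iO':O\in\mathcal O\}$. The average probability of an error of size at least $c$ is therefore at least $1-F(\Sigma_0)$ on the first orbit, and at least $F(\Sigma_1)$ on the second. These two numbers add up to $1-o(1)$, so one of them is at least $1/2-o(1)$. □

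## References

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* **46**, 247–279.

Hyodo, M. (2009). Asymptotic approximation of EPMC for linear discriminant analysis using ridge type estimator in high-dimensional data with fewer observations. *SUT J. Math.* **45**, 119–135.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kubokawa, T., Hyodo, M. and Srivastava, M. S. (2013). Asymptotic expansion and estimation of EPMC for linear classification rules in high dimension. *J. Multivariate Anal.* **115**, 496–515.

Minsker, S., Ndaoud, M. and Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.

Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. *Electron. J. Stat.* **12**, 2709–2742.

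Wang, K. and Thrampoulidis, C. (2020). Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148.

Zhu, Y. and Lu, Y. (2026). High-dimensional interpolators can be fragile: heavy tails and high-dimensional large deviations. arXiv:2607.09547.
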